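# The Label Cost of the F-score: Optimal Online Active Learning with Imbalanced Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, how many labels and how long an i.i.d. stream an online learner needs to come within $\varepsilon$ of the best F-score in a class of classifiers. Let $d$ be the VC dimension, $\pi$ the fraction of positive examples, and $1-\nu$ the best F-score. The minimax query budget is

$$\frac{d}{\pi\varepsilon}+\frac{d\nu^2}{\varepsilon^2}+\frac{\nu^3}{\pi\varepsilon^2}.$$

Queries that ignore past labels cost $d(\nu+\varepsilon)/(\pi\varepsilon^2)$. Active querying therefore turns the product of dimension and imbalance into a sum at the leading order. We also determine the minimax stream length, both when only pushed examples are scored and when queried examples count as pushed. One algorithm attains all of these bounds together. It assumes no noise model, knows neither $\pi$ nor $\nu$, and uses the class only through a weighted classification oracle. The lower bounds hold for linear classifiers at every noise level, and for every class of VC dimension at least three once $\varepsilon$ is small relative to $\nu^3/d$.

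**Keywords:** Active Learning; Label Complexity; Rare Classes; F-score; Minimax Rates

## 1. INTRODUCTION

A filtering system watches a stream in which relevant items are rare. For each item it decides whether to push it to a user and whether to spend part of a limited budget on its label. Its performance is measured by the F-score.

Zhang, Yang and Srinivasan [20] studied this problem under two evaluations. *Push evaluation* (PE) scores the pushed items. *Push and query evaluation* (PQE) also counts every queried item as pushed, since the user who supplies the label sees the item. They proposed different query probabilities for predicted positives and predicted negatives. They proved a weighted mistake bound that holds until the budget runs out, and observed better F-scores in experiments. This leaves open what F-score a given budget can buy, and how much is lost when the queries are scored.

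We answer both questions for i.i.d. streams. Define

$$B^\circ=\underbrace{\frac{d}{\pi\varepsilon}}_{\text{searching}}+\underbrace{\frac{d\nu^2}{\varepsilon^2}}_{\text{fitting}}+\underbrace{\frac{\nu^3}{\pi\varepsilon^2}}_{\text{counting}},$$

$$T^\circ_{\rm PE}=\frac{d(\nu+\varepsilon)}{\pi\varepsilon^2},\qquad T^\circ_{\rm PQE}=\frac{d}{\pi^2\varepsilon^2}+\frac{\nu^3}{\pi^2\varepsilon^3}.$$

Up to logarithmic factors, accuracy $\varepsilon$ is attainable in the worst case exactly when the budget is at least $B^\circ$ and the stream length is at least the corresponding $T^\circ$. The three terms of $B^\circ$ pay for finding where positives occur, for classifying borderline examples, and for counting the positives that the good classifiers miss.

The result has three consequences.

First, it measures the benefit of active querying on imbalanced data. For $\nu\ge\varepsilon$, the saving over label-independent querying is a factor of $\min\{\nu/\varepsilon,\ 1/(\pi\nu),\ d/\nu^2\}$. Under PE this saving needs no longer a stream than learning from all labels.

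Second, the F-score has a cost with no counterpart for the error rate. The optimal decision threshold is half of the optimal F-score, so it depends on positives in regions where all good classifiers agree. They must be counted, but only coarsely. Estimating the best F-score takes order $\nu/(\pi\varepsilon^2)$ labels, whereas the counting needed to attain it is cheaper by a factor $\nu^2$.

Third, the two evaluations have different rates. With an ample budget, the loss in F-score on $T$ examples is of order $\sqrt{d\nu/(\pi T)}+d/(\pi T)$ under PE. Under PQE it is of order $\sqrt{d/(\pi^2T)}+\nu(\pi^2T)^{-1/3}$.

Section 2 reviews earlier work. Section 3 presents the algorithm and its analysis, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. RELATED WORK

The F-score can be maximized by cost-sensitive classification with costs that depend on its optimal value [17]. The Bayes rule thresholds the class probability at half of that value [14]. Online algorithms built on these facts appear in [4, 15]. Recently, Kotłowski, Wydmuch and Dembczyński [12] obtained regret $\tilde O(T^{-1/2})$ for linear-fractional metrics, plus terms for the error of a supplied probability estimator. These works do not charge for labels. Like ours, they assume a stochastic stream, without which vanishing regret is impossible for non-decomposable metrics in general [13].

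Budgeted online learners for imbalanced data [20, 21] come with weighted mistake bounds relative to a hinge loss. Sawade, Landwehr and Scheffer [19] actively estimate the F-score of a given classifier. Fernández-Barrios et al. [6] show that labels on which two classifiers agree can change their F-score ranking. Our counting term is the minimax price of that effect. We know of no earlier characterization of the label complexity of maximizing the F-score.

For the error rate, Hanneke [7] proved that $\tilde O(de_*^2/\alpha^2+d/\alpha)$ labels give excess error $\alpha$ when the best error is $e_*$. This is the closest earlier result. With $e_*=\nu\pi$ and $\alpha=\varepsilon\pi$ it has the form of our first two terms, and we borrow its idea of isolating a hard region and querying it more heavily. It does not address a ratio objective or the decisions made during learning. Our fitting and searching lower bounds adapt constructions for the error rate [3, 8].

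PQE is closely related to apple tasting [10], where additive losses admit average regret of order $T^{-1/2}$ [18]. Exploring with a mixture that has both low regret and low variance comes from contextual bandits [1]. Related oracle-based designs appear in active learning [11] and in first-order bandit bounds [16].

## 3. MAXIMIZING THE F-SCORE UNDER A QUERY BUDGET

The examples $(x_t,y_t)$, $t=1,\dots,T$, are i.i.d., with $y_t\in\{0,1\}$ and $\pi=\Pr(y=1)>0$. After seeing $x_t$, the learner chooses a push decision $\hat y_t\in\{0,1\}$ and a query decision $Z_t\in\{0,1\}$. It then sees $y_t$ only if $Z_t=1$. The budget requires $\sum_tZ_t\le B$. We call a query *blind* if $\hat y_t=0$.

Put $s_t=\hat y_t$ under PE and $s_t=\max(\hat y_t,Z_t)$ under PQE, and call $x_t$ *shown* if $s_t=1$. The learner's score is

$$F_T=\frac{2\sum_t s_ty_t}{\sum_t(s_t+y_t)},\qquad 0/0:=0.$$

Let $\mathcal H$ be a class of $\{0,1\}$-valued classifiers with VC dimension $d\ge1$, satisfying the usual measurability conditions. Define

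$$e(h)=\Pr(h(x)\ne y),\qquad D(h)=\pi+\mathrm E\,h(x),\qquad F(h)=1-\frac{e(h)}{D(h)}.$$

Let $F_*=\sup_{h\in\mathcal H}F(h)$ and $\nu=1-F_*$. The *gap* $G(h)=e(h)-\nu D(h)$ has infimum zero over $\mathcal H$. We will use

$$|D(h)-2\pi|\le e(h)\le D(h).\tag{1}$$

A function of $h$ is *affine* if it has the form $a_0+\sum_ia_ih(x_i)$ with finitely many known points and coefficients. An *oracle call* minimizes an affine function over $\mathcal H$. This is weighted empirical risk minimization.

We write $\mathrm E_t$ for expectation given all rounds before $t$. The letter $C$ and the symbols $O,\Omega$ involve only absolute constants. Sample sizes are rounded up.

### 3.1 Baseline Query Models

In all lower bounds, $\pi\le1/8$ and $\nu\in[0,1]$ are parameters, and $\varepsilon$ is below a small absolute constant $\varepsilon_0$. A learner is *$\varepsilon$-accurate* if $\mathrm EF_T\ge F_*-\varepsilon$ for every distribution with $\Pr(y=1)\in[\pi/2,2\pi]$ and $F_*\ge1-\nu$. The lower bounds also assume

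$$T\ge(\nu+\varepsilon)/(\pi\varepsilon^2),\tag{2}$$

which keeps the random fluctuation of the best classifier's own score at $O(\varepsilon)$. Section 4.5 removes (2) for linear classifiers of large dimension. By *linear classifiers* we mean the maps $x\mapsto\mathbb I[w^\top x\ge0]$ on $\mathbb R^d$.

A query model is *label-independent* if its decisions do not depend on the labels received. Examples are first-come querying, random querying, and any rule based only on the geometry of unlabeled examples.

**THEOREM 1.** *For linear classifiers with $d\ge5$, under either evaluation, an $\varepsilon$-accurate learner with a label-independent query model needs $B=\Omega\big(d(\nu+\varepsilon)/(\pi\varepsilon^2)\big)$.*

**Remark:** Dimension and imbalance multiply in this bound. The proof is in Appendix A.

### 3.2 The Optimal Guarantee

**THEOREM 2.** *Let $\varepsilon,\delta\in(0,1/2]$ and $\Lambda=\ln(d/(\pi\varepsilon\delta))$. For every $\mathcal H$ and every distribution, if $B\ge C\Lambda^2B^\circ$, then Algorithm 2 achieves $F_T\ge F_*-\varepsilon$ with probability at least $1-\delta$*

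- *under PE, provided that $T\ge C\Lambda^3T^\circ_{\rm PE}$;*
- *under PQE, provided that $T\ge C\Lambda^3T^\circ_{\rm PQE}$.*

*On the same event it makes $O(\nu/\varepsilon+\Lambda^2)$ oracle calls. It is given neither $\pi$ nor $\nu$.*

**Remark:** The score covers the whole stream, including the rounds spent learning. Running the algorithm with both parameters set to $\varepsilon/2$ gives an $\varepsilon$-accurate learner.

The proof occupies the rest of this section. It uses the following concentration bound, proved in Appendix B.

**LEMMA 1.** *Let $\mathcal S$ be a family of sets with VC dimension at most $d$. Let $\tau\in(0,1]$, and let $\xi_t\in[-1/\tau,1/\tau]$ be determined by the end of round $t$. Suppose $L\ge C(d\ln(2n)+\ln(1/\delta'))$. With probability at least $1-\delta'$, for all $S\in\mathcal S$ and $m\le n$, the variables $X_t=\xi_t\mathbb I[x_t\in S]$ satisfy*

$$\Big|\sum_{t\le m}(X_t-\mathrm E_tX_t)\Big|\le\tau\sum_{t\le m}\mathrm E_tX_t^2+\frac L\tau.$$

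*For a single adapted sequence $X_t\in[-1/\tau,1/\tau]$, the value $L=\ln(2/\delta')$ suffices for all $m$.*

We take $L=C_0d\Lambda$ for a large constant $C_0$. The algorithm computes $\Lambda$ from a constant-factor estimate of $\pi$. We use the uniform bound $O(\Lambda^2)$ times, each time conditionally on the past and with $n\le C_0e^{O(\Lambda)}$. For large $C_0$, all these uses therefore succeed with probability at least $1-\delta/4$.

### 3.3 A Layered Asymmetric Query Model

The first step is to compare every classifier with a reference classifier $g$. Define

$$S_h=\{x:h(x)\ne g(x)\},\qquad w_t=\mathbb I[y_t\ne g(x_t)],\qquad \mu(S)=\Pr(x\in S,\ y\ne g(x)).$$

Then $e(h)-e(g)=\Pr(S_h)-2\mu(S_h)$. The sets $S_h$ have VC dimension $d$, and $\mathbb I[x\in S_h]$ is affine in $h$.

Algorithm 1 covers the mistakes of $g$ by layers and queries the layers at geometrically decreasing rates. In its measuring stage, the elevated rates apply only to pushed examples. This asymmetry keeps the cost under PQE small.

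---

**Algorithm 1: Layered Querying**

**Input:** an affine cost $c$ with $c\ge e$ on $\mathcal H$, a minimizer $g$ of $c$ with $p=c(g)>0$, and an accuracy $\eta\le1/2$.

Set $k=\lceil\log_2(1/\eta)\rceil$, $\alpha_i=2^{-i}$ and $U=\emptyset$. Start an empty list.

**Covering.** Push according to $g$. For $i=1,\dots,k$, with $n_i=256L/(\alpha_ip)$:

1. For $n_i$ rounds, query every $x_t\notin U$. Set $R(h)=n_i^{-1}\sum_tw_t\mathbb I[x_t\in S_h\setminus U]$.
2. While the oracle finds $u\in\mathcal H$ with $R(u)>\frac34\alpha_ic(u)$:
   - Add $(u,\alpha_i)$ to the list. Give up if the listed weights sum to more than 2.
   - Set $V=S_u\setminus U$, and then $U\leftarrow U\cup V$.
   - For $n_i$ **new** rounds, query every $x_t\in V$. Subtract $n_i^{-1}\sum_tw_t\mathbb I[x_t\in S_h\cap V]$ from $R(h)$, leaving its earlier terms unchanged.

**Measuring.** In each of $n=152kL/(\eta^2p)$ rounds:

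1. Draw at most one listed pair, choosing $(u,\alpha)$ with probability $\alpha/2$.
2. If a pair is drawn, toss a fair coin to push according to $u$ or to $g$. Query $x_t$ if it is pushed and lies in $S_u$. If no pair is drawn, push according to $g$.
3. Independently, also query with probability $\alpha_k$.

Let $q(x)$ be the resulting probability of querying $x$.

**Output:** $\hat\Delta(h)=n^{-1}\sum_t\mathbb I[x_t\in S_h]\,\big(1-2Z_tw_t/q(x_t)\big)$, summed over the measuring rounds.

---

The fresh samples in the covering stage matter. The set $U$ is a union of up to $O(1/\eta)$ data-dependent sets, so simply deleting the old samples that it covers could overfit.

**PROPOSITION 1.** *If its $k+1$ uses of Lemma 1 succeed, Algorithm 1 does not give up and has the following properties.*

*(a) For all $h\in\mathcal H$, $|\hat\Delta(h)-(e(h)-e(g))|\le\eta c(h)$.*

*(b) It takes $O(kL/(\eta^2p))$ rounds and $O(1/\eta)$ oracle calls.*

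*(c) The conditional query probabilities $\mathrm E_tZ_t$ sum to $O(kL/\eta^2+kL/(\eta p))$. Those of blind queries sum to $O(kL/(\eta p))$.*

*(d) In each round, the classifier used for pushing has conditional expected cost at most $2p$.*

PROOF. Let $U_i$ be the set $U$ after level $i$. We show by induction that

$$\mu(S_h\setminus U_i)\le\alpha_ic(h)\qquad\text{for all }h\in\mathcal H.\tag{3}$$

For $i=0$ this holds because $\mu$ has total mass $e(g)\le p\le c(h)$.

At level $i$, let $\xi_t=w_t\mathbb I[x_t\notin U_{i-1}]$ in the first block of rounds, $\xi_t=-w_t\mathbb I[x_t\in V]$ in later blocks, and $\xi_t=0$ after the level ends. There are at most $1+2/\alpha_i$ blocks. The sets $V$ are disjoint and lie outside $U_{i-1}$.

At the end of any block, the conditional means of $\xi_t\mathbb I[x_t\in S_h]$ therefore sum to $n_i\mu(S_h\setminus U)$. The conditional second moments sum to at most $2n_i\mu(S_h\setminus U_{i-1})\le4n_i\alpha_ic(h)$. Lemma 1 with $\tau=1/32$ gives

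$$|R(h)-\mu(S_h\setminus U)|\le\frac{\alpha_ic(h)}8+\frac{32L}{n_i}\le\frac{\alpha_ic(h)}4.$$

Hence each selected $u$ has $\mu(V)\ge\alpha_ic(u)/2$. The sets $V$ are disjoint across all levels, so

$$\sum_{(u,\alpha)\text{ listed}}\alpha\,c(u)\le2p.\tag{4}$$

Since $c(u)\ge p$, the listed weights sum to at most 2 and the algorithm does not give up. When the loop ends, its stopping condition gives (3).

Now consider the measuring stage. For $x\in S_u$, exactly one of $u$ and $g$ pushes $x$. Thus $q\ge\alpha_i/4$ on $U_i\setminus U_{i-1}$, and $q\ge\alpha_k$ everywhere. By (3),

$$\int_{S_h}\frac{d\mu}q\le\sum_{i=1}^k\frac4{\alpha_i}\alpha_{i-1}c(h)+c(h)=(8k+1)c(h).$$

Also $\Pr(S_h)\le e(h)+e(g)\le2c(h)$. The variable $\xi_t=1-2Z_tw_t/q(x_t)$ therefore satisfies $|\xi_t|\le4/\eta$ and

$$\mathrm E_t\big[\xi_t^2\mathbb I[x_t\in S_h]\big]\le2c(h)+4(8k+1)c(h)\le38k\,c(h).$$

The estimate $\hat\Delta$ is unbiased, so Lemma 1 with $\tau=\eta/(76k)$ proves (a).

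Covering takes at most $\sum_i(1+2/\alpha_i)n_i$ rounds and $\sum_i(1+2/\alpha_i)$ oracle calls, which gives (b).

By disjointness, the query probabilities during covering sum to at most $2\sum_in_i=O(L/(\eta p))$. Step 3 of measuring contributes at most $n\eta$. The queries in step 2 are not blind, and by (4) they contribute $n\sum(\alpha/4)\Pr(S_u)\le np$. This proves (c).

The expected cost in (d) is at most $p+\sum(\alpha/4)c(u)\le2p$. □

### 3.4 From Error Differences to the F-score

Algorithm 1 determines the errors only up to a common offset $e(g)$. An offset is irrelevant when minimizing error, but it changes the minimizer of a ratio. The next lemma shows that its effect is damped by a factor $\nu$. This is the source of the exponent 3 in the counting term.

**LEMMA 2.** *Suppose $\nu\le1/2$ and $|b|\le\beta\pi$ with $\beta\le1/4$. Let $\nu'=\inf_h(e(h)+b)/D(h)$ and $G'=e+b-\nu'D$. Then $|\nu'-\nu|\le\beta$, and $|G'-G|\le2\beta G+8\beta\nu\pi$ on $\mathcal H$.*

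PROOF. The first claim follows from $D\ge\pi$. By (1), $D\le2\pi+\nu D+G$. Hence

$$D\le4\pi+2G,\qquad |D-2\pi|\le\nu D+G\le4\nu\pi+2G.\tag{5}$$

Write $G'=G+(\nu-\nu')(D-2\pi)+K$, where $K$ does not depend on $h$. Then

$$(1-2\beta)G-4\beta\nu\pi\le G'-K\le(1+2\beta)G+4\beta\nu\pi.$$

Both $G$ and $G'$ have infimum zero. Taking infima gives $|K|\le4\beta\nu\pi$, and the claim follows. □

The learner works in epochs with accuracies $\rho=1,1/2,1/4,\dots$. Define

$$W_\rho=\rho D+G,\qquad\sigma_\rho=\nu+\rho.$$

It enters epoch $\rho$ with an affine function $\hat W$ and a number $\hat\sigma$ such that

$$W_\rho\le\hat W\le8W_\rho,\qquad\sigma_\rho\le\hat\sigma\le8\sigma_\rho.\tag{6}$$

Step 4 below is the usual parametric treatment of a ratio [5].

---

**Algorithm 2: Online F-score Maximization**

Set $\kappa=10^{-5}$. If the budget runs out or a step cannot be carried out, make no further queries or pushes.

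**Start.** Push nothing. Query until $\ell=\lceil C_0\ln(1/\delta)\rceil$ positives have appeared. If this takes $N$ rounds, set $\bar\pi=2\ell/(3N)$. Let $\hat m(h)$ be the average of $h(x_t)$ over $400L/\bar\pi$ further rounds without queries. Set $\hat W=5(\bar\pi+\hat m)$ and $\hat\sigma=2$.

**For** $\rho=1,1/2,\dots$, ending with the first $\rho\le\varepsilon/10$:

1. Let $g$ minimize $\hat W$. Set $c=(\hat\sigma/\rho)\hat W$, $\eta=\kappa\rho/\hat\sigma$ and $\beta=\min(\eta,\kappa\hat\sigma)$. Run Algorithm 1 to obtain $\hat\Delta$.
2. Pushing according to $g$, let $\hat m(h)$ be the average of $h(x_t)$ over $4L/(\eta^2\bar\pi)$ rounds without queries.
3. Pushing according to $g$, query $C_0\Lambda\hat\sigma/(\bar\pi\beta^2)$ consecutive examples. Write avg for averages over them.
   - If $\hat\sigma\le1/2$, set $\hat e_g=\operatorname{avg}\mathbb I[y\ne g(x)]$ and $\hat\pi=\hat m(g)+\operatorname{avg}(y-g(x))$.
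   - Otherwise, set $\hat e_g=\hat m(g)+\operatorname{avg}\big(y(1-2g(x))\big)$ and $\hat\pi=\operatorname{avg}y$.
4. Set $\hat e=\hat e_g+\hat\Delta$ and $\hat D=\hat\pi+\hat m$. By binary search, find the smallest multiple $\hat\nu$ of $\rho/100$ in $[-1,2]$ with $\min_h(\hat e-\hat\nu\hat D)(h)\le0$. Let $\hat h$ attain this minimum.
5. Set $\hat W=2\big(\hat e-(\hat\nu-\rho)\hat D\big)$ and $\hat\sigma=2(\hat\nu+\rho)$.

**Finish.** Push according to the last $\hat h$ for the rest of the stream, without queries.

---

We analyze the algorithm on an unlimited stream with an unlimited budget, and then check that neither limit interferes.

**PROPOSITION 2.** *With probability at least $1-\delta/2$, we have $\bar\pi\in[\pi/2,\pi]$, and every epoch satisfies (6), the conclusions of Proposition 1, and $G(\hat h)\le\rho D(\hat h)/20$.*

PROOF. Chernoff's bound gives $\bar\pi\in[\pi/2,\pi]$ with probability at least $1-\delta/8$. Lemma 1 with $\xi_t=1$ and $\tau=\eta/2$ shows that step 2 yields

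$$|\hat m(h)-\mathrm Eh|\le\eta D(h)\qquad\text{for all }h.\tag{7}$$

The same holds at the start with $\eta=1/10$. So initially $2D\le\hat W\le5.5D$. Since $D\le W_1\le2D$ and $1\le\sigma_1\le2$, (6) holds for $\rho=1$.

Assume (6) for an epoch, and drop the subscript $\rho$. Then $c\ge(\sigma/\rho)W\ge e$ and $p\ge\hat\sigma\pi$. By Proposition 1, the error of $\hat\Delta$ is at most $\eta c=\kappa\hat W\le8\kappa W$.

If $\hat\sigma\le1/2$, then (5) gives $\inf W\le4\rho\pi$. Hence $e(g)\le p\le32\hat\sigma\pi$, and $D(g)\le18\pi$ by (1). In both cases of step 3, the averaged variables thus lie in $[-1,1]$ and have second moment at most $32\hat\sigma\pi$. By Bernstein's inequality, each average is within $\beta\pi$ of its mean. The failure probability over all epochs is at most $\delta/8$.

We claim that, for some $b$ with $|b|\le\beta\pi$,

$$|\hat e-e-b|\le40\kappa W,\qquad|\hat D-D|\le20\eta D.\tag{8}$$

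If $\hat\sigma\le1/2$, take $b=\hat e_g-e(g)$, and use (7) and $|\hat\pi-\pi|\le18\eta\pi+\beta\pi$. Otherwise take $b=0$. In that case $|\hat\pi-\pi|\le\eta\pi$ and $\eta\le2\kappa\rho$, and for every $h$,

$$|\hat e_g-e(g)|\le2\eta D(g)\le4\kappa\hat W(g)\le32\kappa W(h).$$

This proves (8).

Define $\nu'$ and $G'$ as in Lemma 2. That lemma, or the choice $b=0$, gives $|\nu'-\nu|\le\beta\le8\kappa\sigma$ and $|G'-G|\le8\kappa W$. If $|v-\nu'|\le2\rho$, then $|v|\le3\sigma$, so $|v|\,|\hat D-D|\le60\kappa W$. For such $v$,

$$\big|(\hat e-v\hat D)-G-(\nu'-v)D\big|\le108\kappa W\le\frac{\rho D+G}{100}.\tag{9}$$

Since $\hat D>0$, the function $v\mapsto\min_h(\hat e-v\hat D)(h)$ is decreasing. By (9), it is positive at $\nu'-0.02\rho$. It is negative at $\nu'+0.02\rho$, because $\inf G=0$ and $D\ge\pi$. Therefore $|\hat\nu-\nu'|\le0.03\rho$.

Applying (9) at $v=\hat\nu$ gives $0\ge0.99G(\hat h)-0.04\rho D(\hat h)$, which proves the bound on $G(\hat h)$.

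Applying (9) at $v=\hat\nu-\rho$ shows that the new $\hat W$ lies between $1.92W$ and $2.08W$. Likewise, the new $\hat\sigma$ lies between $1.92\sigma$ and $2.08\sigma$. Halving $\rho$ reduces $W$ and $\sigma$ by at most a factor of 2, so (6) holds for the next epoch. □

PROOF OF THEOREM 2. Work on the event of Proposition 2.

*Resources.* In epoch $\rho$ we have $k=O(\Lambda)$, $1/\eta=O(\sigma_\rho/\rho)$ and $1/(\eta p)=O(1/(\pi\rho))$. Step 3 uses $O\big(\Lambda\sigma_\rho^3/(\pi\rho^2)+\Lambda/(\pi\sigma_\rho)\big)$ labels. The epoch therefore lasts

$$N_\rho=O\big(d\Lambda^2\sigma_\rho/(\pi\rho^2)\big)$$

rounds. These lengths and the start sum to $O(\Lambda^2T^\circ_{\rm PE})$. This is at most $T/2$ under either hypothesis, since $T^\circ_{\rm PE}\le2T^\circ_{\rm PQE}$.

Sum the query bounds over the epochs, and use the single-sequence form of Lemma 1 to pass to realized counts. With additional failure probability at most $\delta/4$, there are $O(\Lambda^2B^\circ)$ queries, which is within the budget. The number of blind queries is

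$$Q=O\Big(\Lambda^2\Big(\frac d{\pi\varepsilon}+\frac{\nu^3}{\pi\varepsilon^2}\Big)\Big).\tag{10}$$

Each epoch makes $O(\sigma_\rho/\rho+\Lambda)$ oracle calls, which gives the stated total.

*Push evaluation.* Let $\hat h$ be the final classifier, and put

$$\bar E=\sum_t\mathrm E_t\mathbb I[\hat y_t\ne y_t],\qquad\bar D=\sum_t\mathrm E_t(\hat y_t+y_t).$$

Each round adds to $\bar E-\nu\bar D$ the expected gap of the classifier used for pushing.

- Each of the $O(L/\pi)$ starting rounds adds at most $\pi\le D(\hat h)$.
- By Proposition 1(d) and $G\le\hat W$, each round of epoch $\rho$ adds at most $2\hat W(g)\le16W_\rho(\hat h)\le17\rho D(\hat h)$.
- Each finishing round adds at most $\varepsilon D(\hat h)/200$.

Since $\sum_\rho\rho N_\rho=O(\varepsilon\Lambda^3T^\circ_{\rm PE})$, we get $\bar E-\nu\bar D\le\varepsilon TD(\hat h)/100$. The finishing rounds give $\bar D\ge TD(\hat h)/2$. Hence $\bar E\le(\nu+\varepsilon/50)\bar D$.

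Apply the single-sequence bound with $\tau=\varepsilon/(100(\nu+\varepsilon))$, and use $\bar D\ge\pi T$. With additional failure probability at most $\delta/4$,

$$\sum_t\mathbb I[\hat y_t\ne y_t]\le(1+2\tau)\bar E+\frac{\varepsilon\bar D}{100},\qquad\sum_t(\hat y_t+y_t)\ge\Big(1-2\tau-\frac\varepsilon{100}\Big)\bar D.$$

The ratio of the two left-hand sides is $1-F_T$, and these bounds make it at most $\nu+\varepsilon/2$.

*Push and query evaluation.* A blind query adds at most one mistake and does not decrease the denominator, which is at least $\pi T/2$. Thus $1-F_T$ grows by at most $2Q/(\pi T)$. By (10), this is at most $\varepsilon/2$. □

## 4. LOWER BOUNDS

We return to the conventions of Section 3.1.

**THEOREM 3.** *Suppose that either $\mathcal H$ is the class of linear classifiers with $d\ge5$, or $\mathcal H$ is any class of VC dimension $d\ge3$ and $\varepsilon\le\nu^3/(Cd)$. Every $\varepsilon$-accurate learner has $B=\Omega(B^\circ)$. It also has $T=\Omega(T^\circ_{\rm PE})$ under PE and $T=\Omega(T^\circ_{\rm PQE})$ under PQE.*

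**Remark:** The learner may be randomized and computationally unbounded, and its decisions need not come from $\mathcal H$. The bound on $B$ holds however long the stream is. The bounds on $T$ hold however large the budget is.

### 4.1 From the F-score to Individual Decisions

Let $f(x)=\Pr(y=1\mid x)$, and let $\theta$ be the root of the decreasing function

$$\psi(v)=\mathrm E(f(x)-v)_+-v\Pr(y=1).$$

Every classifier satisfies $\mathrm E[h(x)(y-\theta)]\le\theta\Pr(y=1)$, with equality for $h_*=\mathbb I[f>\theta]$. So $h_*$ maximizes the F-score, and $F(h_*)=2\theta$. Define

$$\Gamma=\sum_t|f(x_t)-\theta|\;\mathbb I[s_t\ne h_*(x_t)].$$

**LEMMA 3.** *Suppose $h_*\in\mathcal H$, $\Pr(y=1)\in[\pi/2,2\pi]$ and $F_*\ge\max(1/2,1-\nu)$. An $\varepsilon$-accurate learner satisfies $\mathrm E\min\{1,\Gamma/(\pi T)\}\le C_1\varepsilon$ for an absolute constant $C_1$.*

PROOF. Let $X_t=\mathbb I[h_*(x_t)\ne y_t]-(1-F_*)(h_*(x_t)+y_t)$, which has mean zero. When the denominator is positive, expanding gives

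$$F_*-F_T=\frac{2\Gamma+\Xi}{\sum_t(s_t+y_t)},\qquad\Xi=\sum_t\Big[X_t+2(h_*(x_t)-s_t)(y_t-f(x_t))\Big].$$

The sum $\Xi$ is a martingale, because $s_t$ is chosen before $y_t$ is revealed. By (1), $D(h_*)\le8\pi$ and $e(h_*)\le8\nu\pi$. Also $\mathrm EX_t^2\le6e(h_*)$ and $\mathrm E[f(1-f)]\le e(h_*)$. Hence $\mathrm E|\Xi|=O(\sqrt{\nu\pi T})$, which is $O(\varepsilon\pi T)$ by (2).

Since $\theta\ge1/4$, at most $8\Gamma$ shown examples have $f\le1/8$. Moreover $\Pr(f>1/8)\le16\pi$. By Chebyshev's inequality, outside an event of probability $O(1/(\pi T))=O(\varepsilon)$, the denominator lies between $\pi T/4$ and $20\pi T+8\Gamma$. In that case

$$F_*-F_T\ge\frac1{14}\min\Big\{1,\frac\Gamma{\pi T}\Big\}-\frac{4|\Xi|}{\pi T}.$$

On the exceptional event, $F_*-F_T\ge-1$. Taking expectations proves the lemma. □

Call the event $\Gamma\le10C_1\varepsilon\pi T$ *good*. It has probability at least $0.9$. Define

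$$n=\min(B,T)\ \text{ under PE},\qquad n=\min(B,T,80C_1\varepsilon\pi T)\ \text{ under PQE}.\tag{11}$$

On the good event, at most $n$ queries are made at points with $f\le1/8$.

The next two subsections perturb a common base distribution. Put $\lambda=\nu/4$ and $\theta_0=(1-\lambda)/2$. The distribution consists of:

- an *anchor* point with $f=1$ and mass $\pi(1-\lambda)/(1+\lambda)$;
- *borderline* points with $f=\theta_0$ and total mass $m=\lambda\pi$;
- a *background* point $z_0$ with the remaining mass, where $\Pr(x=z_0,y=1)=r:=2\lambda\pi/(1+\lambda)-m\theta_0$.

Then $r\in[\lambda\pi,2\lambda\pi]$, the mass of $z_0$ is at least $1-\pi$, $\Pr(y=1)=\pi$, and $\psi(\theta_0)=0$. Set $\gamma=320C_1\varepsilon/\lambda$. By (2), $mT\ge\nu^2/(4\varepsilon^2)$, which exceeds any given constant when $\varepsilon\le\nu/C$ with $C$ large.

### 4.2 Fitting

Assume $\varepsilon\le\nu/C$, so that $\gamma\le1/8$. On a shattered set, use $k=d-2$ borderline points $z_1,\dots,z_k$ of equal mass. For $\omega\in\{\pm1\}^k$, set $f(z_i)=\theta_0+\omega_i\gamma$.

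Now $0\le\psi(\theta_0)\le m\gamma$, and $\psi$ decreases at rate at least $\pi/2$. Hence $\theta_0\le\theta\le\theta_0+\gamma/2$. Lemma 3 applies, $h_*(z_i)=\mathbb I[\omega_i=1]$, and each wrong borderline decision adds at least $\gamma/2$ to $\Gamma$.

Let $K$ be the expected number of borderline queries for uniformly random $\omega$. Suppose $K\le k/(44\gamma^2)$. Flipping $\omega_i$ changes only the law of the labels at $z_i$, and each such label has KL divergence at most $22\gamma^2$. By the chain rule, Pinsker's inequality and Jensen's inequality, the total variation distance between the two transcripts, averaged over $i$ and $\omega$, is at most $\sqrt{11\gamma^2K/k}\le1/2$.

On average, each borderline decision is therefore wrong with probability at least $1/4$. Let $Y$ count the wrong ones, and put $X=\gamma Y/(2\pi T)\le\Gamma/(\pi T)$. We have $\mathrm EY\ge mT/4$. Since $Y$ is at most the number of borderline arrivals, $\mathrm EY^2\le2(mT)^2$. Thus

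$$\mathrm E\min(1,X)\ge\mathrm EX-\tfrac14\mathrm EX^2\ge\lambda\gamma/10>C_1\varepsilon,$$

contradicting Lemma 3. We conclude that

$$K=\Omega(k\nu^2/\varepsilon^2).\tag{12}$$

As $K\le B$ and $K\le mT$, we obtain $B=\Omega(d\nu^2/\varepsilon^2)$ and $T=\Omega(d\nu/(\pi\varepsilon^2))$.

### 4.3 Counting

Assume $\varepsilon\le\nu^2/C$, so that $\gamma\le\lambda/2$. Use one borderline point. Define $P_+$ and $P_-$ by replacing $r$ with $r\pm\gamma\pi$. They have the same law of $x$ and differ only in $f(z_0)$, which is at most $1/8$ in both.

Here $\psi(\theta_0)=\mp\theta_0\gamma\pi$. On $[1/8,1]$, the function $\psi$ decreases at a rate between $\pi/2$ and $3\pi$. Hence $\gamma/8\le|\theta-\theta_0|\le\gamma$ and $F_*\ge1-2\lambda$, so Lemma 3 applies. The optimal rule shows the borderline point under $P_+$ and withholds it under $P_-$, although its label distribution is the same in both.

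On the good event, at most $8\Gamma/\gamma\le mT/4$ borderline decisions are wrong. With probability at least $0.9$, there are at least $3mT/4$ borderline arrivals.

Modify the learner so that it never makes more than $n$ queries at $z_0$. This changes nothing on the good event. The probability that it shows at least $mT/2$ borderline examples is then at least $0.8$ under $P_+$ and at most $0.1$ under $P_-$. By Pinsker's inequality, the two transcripts have KL divergence at least $0.98$.

Only labels at $z_0$ contribute to this divergence. By the Bernoulli bound $\mathrm{kl}(a,a')\le(a-a')^2/(a'(1-a'))$, each contributes $O(\gamma^2\pi/\lambda)$. Therefore

$$n=\Omega\Big(\frac\lambda{\pi\gamma^2}\Big)=\Omega\Big(\frac{\nu^3}{\pi\varepsilon^2}\Big).\tag{13}$$

**Remark:** With $\gamma=8\varepsilon$ instead, the two values of $F_*$ differ by at least $4\varepsilon$. The same divergence bound shows that estimating $F_*$ within $\varepsilon$ takes $\Omega(\nu/(\pi\varepsilon^2))$ labels.

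### 4.4 Searching

Let $\mathcal H$ be the linear classifiers, and put $k=\lfloor(d-1)/2\rfloor-1\ge d/6$. Place all points on the curve $z\mapsto(1,z,\dots,z^{d-1})$. For any nonempty set of at most $k+1$ of them, some linear classifier is positive on exactly that set, as the polynomial $-\prod_j(z-z_j)^2$ shows.

Now put $\gamma=\max(1000,160C_1)\,\varepsilon$ and $M=\lfloor1/(2\gamma\pi)\rfloor$. We may assume $\gamma\le1/100$, so $M\ge400$. Form $k$ blocks of $M$ points, each point having mass $\gamma\pi/k$. Independently in each block, one uniformly chosen point is positive and the others are negative. Add a positive anchor of mass $(1-\gamma)\pi$ and a negative point with the remaining mass.

Then $F_*=1$, and $\Gamma$ is half the number of mistakes. Put $N=\gamma\pi T\ge1000$. On the good event there are at most $N/8$ mistakes.

Suppose $n+1\le kM/100$. Make the learner stop querying once it has received more than $n$ negative answers. This changes nothing on the good event.

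Call a block *open* if its positive point has not been queried and fewer than $M/2$ of its points have been queried. Given the learner's observations, any particular point of an open block is positive with probability at most $2/M$.

At most $2(n+1)/M$ blocks close through negative answers. At most $n+1+k$ queries fall in open blocks, so in expectation at most $2(n+1+k)/M$ blocks close through a positive answer. The expected number of closed blocks is thus at most $k/20$.

With probability at least $0.9$, the stream contains at least $0.9N$ positives from the blocks. Since $x_t$ is independent of the past, the expected number of them that arrive in closed blocks is at most $N/20$. With probability at least $7/8$, that number is at most $0.4N$.

Together with the good event, this shows that with probability above $0.6$ the learner shows at least $3N/8$ positives from open blocks and at most $N/8$ negatives. In that case, the first $\lceil N\rceil$ examples shown from open blocks (or all of them, if there are fewer) include at least $3N/8$ positives.

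However, the expected number of positives among these examples is at most $4N/M$. By Markov's inequality the event has probability at most $32/(3M)<0.1$, a contradiction. Therefore

$$n=\Omega\big(d/(\pi\varepsilon)\big).\tag{14}$$

### 4.5 Combining the Bounds

PROOF OF THEOREM 3. By (11), each lower bound on $n$ is a lower bound on $B$ and $T$. Under PQE it also gives $T=\Omega(n/(\pi\varepsilon))$.

For linear classifiers, (14) always holds. If $\varepsilon>\nu/C$, it dominates both conclusions of Section 4.2. If $\varepsilon>\nu^2/C$, it dominates (13). So every term of $B^\circ$, $T^\circ_{\rm PE}$ and $T^\circ_{\rm PQE}$ is accounted for.

For a general class with $\varepsilon\le\nu^3/(Cd)$, Sections 4.2 and 4.3 both apply, and (13) implies (14). □

**Remark:** For linear classifiers with $d$ above an absolute constant and $\varepsilon$ below another, assumption (2) is automatic. If it fails, it holds with equality for some $\varepsilon'>\varepsilon$, and the learner is $\varepsilon'$-accurate. If $\varepsilon'\le\varepsilon_0$, Theorem 3 gives $T=\Omega(dT)$, which is false for large $d$. Otherwise $\pi T=O(1)$. A noise-free stream then contains no positive with constant probability, in which case $F_T=0$. This contradicts $\varepsilon$-accuracy.

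## 5. CONCLUSIONS

We have determined the minimax budget and stream length for online F-score maximization under both evaluations of [20], up to logarithmic factors. A single asymmetric query model attains them together. It queries selected pushed examples heavily to settle borderline decisions, and uses blind queries to find and count missed positives. The blind queries account for the whole difference between the two evaluations.

Three limitations remain. The logarithmic factors are not sharp. The searching term is necessary for linear classifiers, but smaller classes may need less. Finally, the algorithm is efficient only relative to its oracle, which is NP-hard to implement exactly for linear classifiers when $d$ is part of the input.

## 6. REFERENCES

[1] A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. E. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. In *ICML*, 2014.

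[2] M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 47, 1993.

[3] A. Beygelzimer, S. Dasgupta, and J. Langford. Importance weighted active learning. In *ICML*, 2009.

[4] R. Busa-Fekete, B. Szörényi, K. Dembczyński, and E. Hüllermeier. Online F-measure optimization. In *NIPS*, 2015.

[5] W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13, 1967.

[6] R. Fernández-Barrios, I. Pastor-López, A. González-Santocildes, and P. García Bringas. When disagreement labels do not identify F1 rankings. arXiv:2611.01712.

[7] S. Hanneke. Agnostic active learning is always better than passive learning. In *NeurIPS*, 2025.

[8] S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16, 2015.

[9] D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69, 1995.

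[10] D. P. Helmbold, N. Littlestone, and P. M. Long. Apple tasting. *Information and Computation*, 161, 2000.

[11] T.-K. Huang, A. Agarwal, D. Hsu, J. Langford, and R. E. Schapire. Efficient and parsimonious agnostic active learning. In *NIPS*, 2015.

[12] W. Kotłowski, M. Wydmuch, and K. Dembczyński. Online maximization of non-decomposable test and population utilities. arXiv:2612.26310.

[13] W. Kotłowski, M. Wydmuch, E. Schultheis, R. Babbar, and K. Dembczyński. A general online algorithm for optimizing complex performance metrics. In *ICML*, 2024.

[14] Z. C. Lipton, C. Elkan, and B. Narayanaswamy. Optimal thresholding of classifiers to maximize F1 measure. In *ECML PKDD*, 2014.

[15] M. Liu, X. Zhang, X. Zhou, and T. Yang. Faster online learning of optimal threshold for consistent F-measure optimization. In *NeurIPS*, 2018.

[16] T. V. Marinov. Oracle-efficient first-order regret bounds for general agnostic contextual bandits. arXiv:2612.44162.

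[17] S. Puthiya Parambath, N. Usunier, and Y. Grandvalet. Optimizing F-measures by cost-sensitive classification. In *NIPS*, 2014.

[18] V. Raman, U. Subedi, A. Raman, and A. Tewari. Apple tasting: Combinatorial dimensions and minimax rates. In *COLT*, 2024.

[19] C. Sawade, N. Landwehr, and T. Scheffer. Active estimation of F-measures. In *NIPS*, 2010.

[20] X. Zhang, T. Yang, and P. Srinivasan. Online asymmetric active learning with imbalanced data. In *KDD*, 2016.

[21] P. Zhao and S. C. H. Hoi. Cost-sensitive online active learning with application to malicious URL detection. In *KDD*, 2013.

## APPENDIX

### A. PROOF OF THEOREM 1

PROOF. If $\varepsilon>\nu/C$, the claim follows from (14). Otherwise, use the construction of Section 4.2 on the curve of Section 4.4, with $k=\lfloor(d-1)/2\rfloor-1$.

Hide the $k$ borderline points uniformly at random among $M=\lfloor k/(2m)\rfloor$ points of mass $m/k$ each, and give the others $f=0$. Take their mass from $z_0$, keeping $\Pr(x=z_0,y=1)=r$. The point $z_0$ retains mass at least $3/8$, so $f(z_0)\le1/6<\theta_0$. Thus $\theta$ is unchanged. The rule $h_*$ is positive on at most $k+1$ points, so it belongs to $\mathcal H$. Hence (12) holds for every placement.

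The law of $x$ depends on neither the placement nor $\omega$, so the same is true of the law of label-independent queries. Averaging over placements gives $K\le Bk/M\le4mB$. With (12), this yields $B=\Omega(d\nu/(\pi\varepsilon^2))$. □

### B. PROOF OF LEMMA 1

PROOF. Since $e^z\le1+z+z^2$ for $|z|\le1$, both processes

$$\exp\Big(\pm\tau\sum_{t\le m}(X_t-\mathrm E_tX_t)-\tau^2\sum_{t\le m}\mathrm E_tX_t^2\Big)$$

are nonnegative supermartingales. Ville's inequality gives the single-sequence bound.

For uniformity we use two standard facts.

- By [9], there is $\mathcal S_0\subseteq\mathcal S$ with $\ln|\mathcal S_0|=O(d\ln(2n))$ such that each $S\in\mathcal S$ has a partner $S_0\in\mathcal S_0$ with $\Pr(S\triangle S_0)\le1/n$.
- By the relative deviation inequality [2], with probability at least $1-\delta'/2$, every symmetric difference $A$ of two members of $\mathcal S$ contains at most $2n\Pr(A)+O(d\ln(2n)+\ln(1/\delta'))$ of $x_1,\dots,x_n$.

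Apply the single-sequence bound to every member of $\mathcal S_0$, with total failure probability $\delta'/2$. Replacing $S$ by its partner changes $\sum_tX_t$ by $O(d\ln(2n)+\ln(1/\delta'))/\tau$. Because $x_t$ is independent of the past, it changes each of $\sum_t\mathrm E_tX_t$ and $\tau\sum_t\mathrm E_tX_t^2$ by at most $1/\tau$. All of these changes are absorbed by $L/\tau$. □
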